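# Global contractivity at the Arrhenius rate for Langevin dynamics with distribution-dependent forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove dimension-free contraction in $L^1$ Wasserstein distance for second-order Langevin dynamics of McKean–Vlasov type with non-convex and possibly non-gradient forces. In the setting of Schuh's contraction theorem, we remove the condition number from the exponent of the rate and obtain the asymptotically optimal constant in that exponent. For a second class of forces, the exponent is exactly the Arrhenius barrier, at fixed friction. Up to polynomial factors, the interaction may be as large as the square root of the rate, instead of the rate itself. An example shows that an interaction of the size of the cube root can already cause a phase transition. The prefactor and the constant in the uniform in time propagation of chaos bound are polynomial rather than exponential. The proofs replace reflection coupling by a feedback control.

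**Mathematics Subject Classification:** 60H10, 60J60, 82C31.

## 1 Introduction

We study how fast two solutions of the equation

$$
\mathrm d\bar X_t=\bar Y_t\,\mathrm dt,\qquad 
\mathrm d\bar Y_t=\Big(b(\bar X_t)+\int\tilde b(\bar X_t,x')\,\bar\mu^x_t(\mathrm dx')-\gamma\bar Y_t\Big)\mathrm dt+\sqrt{2\gamma}\,\mathrm dB_t \tag{1.1}
$$

approach each other in law. Here $\bar\mu^x_t=\mathrm{Law}(\bar X_t)$, $B$ is a Brownian motion in $\mathbb R^d$ and $\gamma>0$ is the friction. The external force $b$ and the interaction force $\tilde b$ are Lipschitz, so the usual fixed point argument gives well-posedness for initial laws with a finite first moment. The mass is normalised to one. A general inverse mass $u$ reduces to this case by a time change, which replaces $\gamma$ by $\gamma/\sqrt u$. For $\tilde b=0$, (1.1) is the classical Langevin dynamics. The associated particle system is

$$
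\mathrm dX^i_t=Y^i_t\,\mathrm dt,\qquad 
\mathrm dY^i_t=\Big(b(X^i_t)+\frac1N\sum_{j=1}^N\tilde b(X^i_t,X^j_t)-\gamma Y^i_t\Big)\mathrm dt+\sqrt{2\gamma}\,\mathrm dB^i_t,\qquad 1\le i\le N. \tag{1.2}
$$

For the overdamped equation $\mathrm dX=b(X)\mathrm dt+\sqrt2\,\mathrm dB$, the cost of non-convexity is well understood. If $(b(x)-b(x'))\cdot(x-x')\le k(r)r^2$ for $r=|x-x'|$, with $k$ negative at infinity, Eberle's reflection coupling [9] gives a rate with the factor $\exp(-\frac14\int rk^+(r)\,\mathrm dr)$. Double wells show that this exponent is correct.

Less is known for second-order dynamics. Spectral methods give the Arrhenius law for a fixed smooth potential in a fixed dimension [15]. The couplings of [10], and their extensions to interacting systems [12, 17], use Lyapunov functions and lead to rates that depend on $d$. Cheng et al. [8] obtain a dimension-free rate with the factor $e^{-6LR^2}$ for $L$-smooth potentials that are strongly convex at distances above $R$, at large friction and without interaction. Convex or nearly convex nonlinear models are treated in [6, 7], and Lévy noise in [21]. Recent work concerns stronger distances: see [23] for $L^p$ Wasserstein distances, [22] for all such distances in the overdamped gradient case, and [13] for entropy bounds in the kinetic case, which inherit the rate of [24].

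Our starting point is the theorem of Schuh [24]. She assumes

$$
b(x)=-Kx+g(x),\qquad \mathrm{Lip}(g)\le L_g,\qquad (g(x)-g(x'))\cdot(x-x')\le0\ \text{ if } |x-x'|\ge R, \tag{1.3}
$$

where $L_g>0$ and $K$ is symmetric with spectrum in $[\kappa,L_K]\subset(0,\infty)$. For $\gamma^2>2L_g^2/\kappa$ and small $\tilde L=\mathrm{Lip}(\tilde b)$, she proves global dimension-free contraction for (1.1). Her rate and her bound on $\tilde L$ both carry a factor $e^{-\Lambda_S}$, and her prefactor in the Euclidean estimate carries $e^{\Lambda_S}$. For $R>0$,

$$
\Lambda_S\ \ge\ \frac{L_K+L_g}{2\kappa}\,(8+L_gR^2), \tag{1.4}
$$

see Remark 4. The loss is therefore exponential in the condition number, however small the non-convexity is.

Our main result, Theorem 9, covers all these forces and frictions. Up to polynomial factors, the comparison is as follows.

| | [24] | this paper |
|---|---|---|
| exponent | $\Lambda_S$ | $\Lambda=\beta^2L_gR^2/16$ |
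| contraction rate | $e^{-\Lambda_S}$ | $e^{-\Lambda}$ |
| admissible $\tilde L$ | $e^{-\Lambda_S}$ | $e^{-\Lambda/2}$ |
| prefactor | $e^{\Lambda_S}$ | $1$ |

Here $\Lambda<\Lambda_S$ whenever $R>0$, and the explicit constant $\beta$ tends to $1$ if $\gamma\to\infty$ or $L_g/\kappa\to\infty$. The constant $1/16$ is optimal. Under a different assumption on $b$ we identify the exponent exactly at fixed friction (Theorems 5 and 6). For the double well used as an example in [24], the exponent drops from at least $297/\varepsilon$ to the true barrier $1/(4\varepsilon)$, where $\varepsilon$ is the temperature. Uniform in time propagation of chaos holds in the enlarged range of interactions (Theorem 15).

Two points remain open. First, Theorem 11 shows that the scale $e^{-\Lambda/2}$ for the interaction cannot be improved beyond $e^{-\Lambda/3}$ in our general framework, but we do not close this gap. Second, unlike [24], we do not construct a cost for which the nonlinear flow contracts with prefactor one.

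The proof steers one solution towards the other by a control whose total energy is at most $8\Lambda$ along every path. Girsanov's theorem then removes the control. To do this in Wasserstein distance without losing a factor depending on $d$, we split functionals of the solution into a bounded part and a part that is Lipschitz along the Cameron–Martin space. The same splitting shows that a perturbation of the force acting for a time $T$ has an effect of order $\sqrt T$ rather than $T$. This is the source of the square root.

Combining a control with a change of measure is an established method [2, 14, 18]. For Langevin dynamics it appears in [1, 13], together with the coordinate $x+2y/\gamma$. Gaussian trade-off bounds for shifted processes are used in differential privacy [5], and a comparison up to a bounded error with a better behaved process is central in [22]. A smallness condition on the square-root scale is known from entropy methods for bounded interactions [19]. Our norm is the twisted norm of [24], with its small parameter set to zero.

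**Notation.** $\mathcal P_1$ is the set of probability measures on $\mathbb R^{2d}$ with a finite first moment, and $\mathcal W_1$ is the Euclidean $L^1$ Wasserstein distance. Points of $\mathbb R^{2d}$ are written $\zeta=(x,y)$. We denote relative entropy by $\mathrm{Ent}(\cdot|\cdot)$ and the standard normal distribution function by $\Phi$.

**Outline of the paper.** Sections 2 and 3 contain the results for the classical and the nonlinear dynamics. The control is constructed in Section 4. Section 5 treats the particle system, and the theorems are proved in Section 6.

## 2 Contraction rates for classical Langevin dynamics

### 2.1 Framework

**Assumption 1.** We have $b(x)=-Kx+g(x)$, with $K$ symmetric and $K\ge\kappa\,\mathrm{Id}$ for some $\kappa>0$. There are $\delta\in(0,1)$, $R\ge0$ and a non-increasing Lipschitz function $\ell:[0,\infty)\to[0,\infty)$ vanishing on $[R,\infty)$ such that, for all $x,x'$ and $r=|x-x'|$,

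$$
(g(x)-g(x'))\cdot(x-x')+\frac{|g(x)-g(x')|^2}{(1-\delta)\gamma^2}\le\big((1-\delta)\kappa+\ell(r)\big)r^2. \tag{2.1}
$$

We set $\ell_0=\ell(0)$ and

$$
\beta=1+\frac2\gamma\sqrt{\frac{\ell_0}\delta},\qquad \Lambda=\frac{\beta^2}4\int_0^Rr\,\ell(r)\,\mathrm dr. \tag{2.2}
$$

**Example 1 (The forces of [24]).** Suppose (1.3) holds and $\gamma^2>L_g^2/\kappa$. For a unit vector $e$ and $r<R$, comparison with the point $x'+Re$ gives $e\cdot(g(x'+re)-g(x'))\le L_g(R-r)$. Hence Assumption 1 holds with

$$
\delta=1-\frac{L_g}{\gamma\sqrt\kappa},\qquad r\ell(r)=L_g\min\big(r,(R-r)^+\big),\qquad\text{and}\qquad\Lambda=\frac{\beta^2L_gR^2}{16}.
$$

**Example 2.** (a) Let $b$ be $L_b$-Lipschitz with $(b(x)-b(x'))\cdot(x-x')\le k(r)r^2$, where $k$ is non-increasing and Lipschitz and $k(R)\le-\kappa$. For $\gamma\ge2(L_b+\kappa)/\sqrt\kappa$, Assumption 1 holds with $K=\kappa\,\mathrm{Id}$, $\delta=1/2$ and $\ell=(k+\kappa)^+$. Letting $\gamma\to\infty$ and then $\kappa\to0$, we recover the exponent of [9].

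(b) If $g$ is bounded and Lipschitz, Assumption 1 holds for every $\gamma>0$ with a suitable $\ell$.

### 2.2 A global contraction result

Let $\mathcal W$ be the $L^1$ Wasserstein distance for the norm

$$
\|(z,w)\|^2=|z+\gamma^{-1}w|^2+\gamma^{-2}|w|^2+2\gamma^{-2}z\cdot Kz. \tag{2.3}
$$

Any contraction estimate for $\mathcal W$ implies one for $\mathcal W_1$, with the additional factor $\big(\max(2\gamma^2+2L_K,3)/\min(1,2\kappa)\big)^{1/2}$. The largest eigenvalue $L_K$ of $K$ enters nowhere else. Define

$$
\alpha=1+\frac{\sqrt{2\kappa}}\gamma,\qquad c_0=\frac{\delta\kappa}{4\gamma\alpha^2},\qquad\sigma=\alpha\sqrt{\frac8{\delta\kappa}},\qquad D=\sigma+\frac{\beta R}2, \tag{2.4}
$$

$$
p=\Phi(-\sqrt{2\Lambda}),\qquad M=1+D\sqrt{\ell_0},\qquad J=\log\frac{16M^2}p,\qquad T=\frac{3J^2}{c_0\,p}. \tag{2.5}
$$

The only exponentially small quantity here is $p$, and

$$
p\ge \frac{e^{-\Lambda}}{\sqrt{2\pi}\,(1+\sqrt{2\Lambda})}.
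$$

**Theorem 3 (Contraction for classical Langevin dynamics).** Let Assumption 1 hold and $\tilde b=0$. The laws $\mu_t,\nu_t$ of two solutions with $\mu_0,\nu_0\in\mathcal P_1$ satisfy

$$
\mathcal W(\mu_t,\nu_t)\le3M\,e^{-ct}\,\mathcal W(\mu_0,\nu_0),\qquad c=\frac{\log2}T=\frac{\log 2}{12}\,\frac{\delta\kappa\,p}{\gamma\alpha^2J^2}. \tag{2.6}
$$

*Proof.* See Section 6.1. ∎

**Remark 4 (Comparison of the exponents).** We use the constants of the arXiv version of [24], with $R>0$. There $\Lambda_S=(L_K+L_g)R_1^2/4$. Testing the definition of $R_1$ on pairs with equal positions gives $R_1^2\ge(8+L_gR^2)/(\tau\gamma^2)$, where $\tau\gamma^2\le\min(\gamma^2/8,\kappa/2)$. This proves (1.4). If $\gamma^2>2L_g^2/\kappa$, then $\delta>1/4$ in Example 1, so

$$
\beta\le1+\min\Big(\frac{4\sqrt{L_g}}\gamma,\sqrt{\frac{8\kappa}{L_g}}\Big),\qquad 
\Lambda\le\Big(\frac18+\frac{2L_g}{\gamma^2}\Big)L_gR^2<\Big(\frac{L_K}{2\kappa}+\frac{2L_g}{\gamma^2}\Big)(8+L_gR^2)\le\Lambda_S .
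$$

### 2.3 The exact exponent at fixed friction

By the dynamics *at temperature* $\varepsilon$ we mean (1.1) with $\sqrt{2\gamma}$ replaced by $\sqrt{2\gamma\varepsilon}$. The factor $\beta^2$ can be removed if non-convexity is measured through the map $x\mapsto x+4\gamma^{-2}b(x)$.

**Assumption 2.** There is a concave function $h:[0,\infty)\to\mathbb R$ with $h(0)=h(r_*)=0$ for some $r_*>0$, and $0<h'(0)<3\gamma^2/4$, such that

$$
\big|x-x'+4\gamma^{-2}(b(x)-b(x'))\big|\le r+4\gamma^{-2}h(r),\qquad r=|x-x'|. \tag{2.7}
$$

We set $H=\frac14\int_0^{r_*}h(r)\,\mathrm dr$.

**Theorem 5 (Contraction at the Arrhenius rate).** Let Assumption 2 hold, $\tilde b=0$ and $H'>H$. There is a constant $C$, depending only on $h$, $\gamma$ and $H'$, such that at every temperature $\varepsilon\in(0,1]$

$$
\mathcal W_1(\mu_t,\nu_t)\le C\varepsilon^{-1/2}\exp\big(-C^{-1}e^{-H'/\varepsilon}\,t\big)\,\mathcal W_1(\mu_0,\nu_0). \tag{2.8}
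$$

**Theorem 6 (Optimality of the exponent).** Let $h$ be concave and Lipschitz with $h(0)=h(r_*)=0<h'(0)$, and define $H$ as above. Let $d=1$, $\tilde b=0$ and $b(x)=\frac12\mathrm{sgn}(x)h(2|x|)$. There are $C,\varepsilon_0>0$, depending only on $h$, with the following property. If $\varepsilon\le\varepsilon_0$, $\gamma>0$ and $\mathcal W_1(\mu_t,\nu_t)\le M'e^{-c't}\mathcal W_1(\mu_0,\nu_0)$ for all $t$ and all initial laws, then

$$
c'\le Ce^{-H/\varepsilon}\log(2M').
$$

If $-\gamma^2/4\le h'<3\gamma^2/4$, this force satisfies Assumption 2 with the function $h$.

*Proof.* Theorems 5 and 6 are proved in Sections 6.2 and 6.3. ∎

**Remark 7.** Thus (2.8) fails for $H'<H$, even if the prefactor is allowed to be exponential in $1/\varepsilon$. Next take $h(r)=L_g\min(r,R-r)-\kappa r$ with $L_g>\kappa$. The force in Theorem 6 then satisfies (1.3) with $K=\kappa$, because $|g(x)+L_gx|\le L_gR/2$. Its barrier is

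$$
H=\frac{L_g-\kappa}{L_g+\kappa}\cdot\frac{L_gR^2}{16}.
$$

By scaling, lowering the temperature is equivalent to increasing $R$. So the constant $1/16$ in Example 1 cannot be lowered, and our exponent is asymptotically exact as $L_g/\kappa\to\infty$, uniformly over the frictions allowed in [24].

**Example 8 (Double well).** Let $V(x)=x^4/4-x^2/2$ for $|x|\le2$ and $V(x)=3x^2/2-4$ otherwise, and let $b=-V'$. At temperature $\varepsilon$ this is, after rescaling, the example of [24]. It is treated there for $\gamma>9$, with $\kappa=L_K=2$ and $L_g=9$. That splitting requires $R\ge2\sqrt3$, so (1.4) gives $\Lambda_S\ge297/\varepsilon$.

On the other hand, $-11\le b'(x)\le\max(1-3x^2,-2)$. Among intervals of length $r$, the integral of this upper bound is largest for $[-r/2,r/2]$. Hence Assumption 2 holds for all $\gamma^2\ge44$, with $h(r)=r-r^3/4$ for $r\le2$ and $h(r)=4-2r$ for $r\ge2$. This gives $H=1/4=V(0)-\min V$.

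## 3 Contraction rates for nonlinear Langevin dynamics

**Assumption 3.** We have $|\tilde b(x_1,x_2)-\tilde b(x_1',x_2')|\le\tilde L(|x_1-x_1'|+|x_2-x_2'|)$ for all arguments.

**Theorem 9 (Contraction for nonlinear Langevin dynamics).** Let Assumption 3 hold, and let $\bar\mu_t,\bar\nu_t$ be the laws of two solutions of (1.1) with $\bar\mu_0,\bar\nu_0\in\mathcal P_1$.

(i) Suppose Assumption 1 holds and

$$
\tilde L\le\frac{\sqrt{\delta\kappa\,p}}{17\,DJ}. \tag{3.1}
$$

Then, with the dimension-free constants $M$ and $c$ of (2.5) and (2.6),

$$
\mathcal W(\bar\mu_t,\bar\nu_t)\le3M\,e^{-ct}\,\mathcal W(\bar\mu_0,\bar\nu_0)\qquad\text{for all }t\ge0 .
$$

In particular, (1.1) has exactly one stationary law in $\mathcal P_1$.

(ii) Suppose Assumption 2 holds and $H'>H$. There is $C=C(h,\gamma,H')$ such that (2.8) holds for the nonlinear dynamics at temperature $\varepsilon\in(0,1]$ whenever $\tilde L\le C^{-1}e^{-H'/(2\varepsilon)}$.

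*Proof.* See Sections 6.1 and 6.2. ∎

**Remark 10 (Large friction).** Fix a force satisfying (1.3) with $R>0$ and let $\gamma\to\infty$. Then $c$ is of order $\gamma^{-1}$ and the right-hand side of (3.1) has a positive limit, as the overdamped limit suggests. The corresponding quantities in [24] are both $O(\gamma^{-3})$.

The next result shows that a dimension-free condition on $\tilde L$ has to be exponentially small in $\Lambda$.

**Theorem 11 (Phase transition under exponentially weak interaction).** For every large integer $j$ there are a dimension $d$, a gradient force $b$ and a bounded interaction $\tilde b$ such that the following holds for all large $\gamma$.

- Assumption 1 holds with $\kappa=1/j$, $\delta=1/2$, $\ell_0\le j$, $R\le2\sqrt j$ and $\Lambda\le j/8+1$.
- Assumption 3 holds with $\tilde L=8j^3e^{-j/24}$.
- Equation (1.1) has at least two stationary laws in $\mathcal P_1$.

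*Proof.* See Section 6.3. ∎

For these forces, (3.1) allows $\tilde L=j^{-3}e^{-j/16}$. So the critical exponent $a$ in a condition of the form $\tilde L\lesssim e^{-a\Lambda}$ lies in $[1/3,1/2]$.

## 4 Norm and control

Throughout this section, Assumptions 1 and 3 hold and

$$
\tilde L\le\frac{\delta\kappa}{4\alpha}. \tag{4.1}
$$

### 4.1 Dissipation in the twisted norm

For $(z,w)\in\mathbb R^{2d}$, write $r=|z|$, $q=z+2w/\gamma$, $\mathcal E=|w|^2+z\cdot Kz$ and $n=\|(z,w)\|$. Then

$$
n^2=r^2+\frac2\gamma z\cdot w+\frac2{\gamma^2}\mathcal E=\frac{r^2}2+\frac{|q|^2}2+\frac2{\gamma^2}z\cdot Kz .
$$

Using $\kappa r^2\le\mathcal E$, $2\sqrt\kappa\,r|w|\le\mathcal E$ and $\frac12+(\alpha-1)^2\ge\alpha^2/3$, we obtain

$$
n\le r+\frac{\sqrt{2\mathcal E}}\gamma\le\alpha\sqrt{\frac{\mathcal E}\kappa},\qquad r|q|\le\frac{\alpha\mathcal E}\kappa,\qquad|q|\le\sqrt2\,n,\qquad r\le\frac{\sqrt3}\alpha\,n. \tag{4.2}
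$$

The noise acts on $n^2$ through the vector $q$. The next lemma shows that any lack of dissipation is bounded by a multiple of $|q|^2$.

**Lemma 12.** Let $z=x-x'$ and $G=g(x)-g(x')$. Then, for all $w$,

$$
q\cdot G\le(1-\delta/2)\,\mathcal E+\ell(n/\beta)\,|q|^2 .
$$

*Proof.* We may assume $r>0$. Let $k=(1-\delta)\kappa+\ell(r)$. By Young's inequality and (2.1),

$$
q\cdot G\le z\cdot G+\frac2\gamma|w||G|\le kr^2+(1-\delta)|w|^2 .
$$

Expanding the squares shows that $\big|q-|q|^2z/r^2\big|=|q|\,|q-z|/r$. Therefore we also have

$$
q\cdot G\le\frac{|q|^2}{r^2}\,z\cdot G+\frac{2|q|}{\gamma r}|w||G|\le k|q|^2+(1-\delta)|w|^2 .
$$

Together, the two bounds give $q\cdot G\le(1-\delta)\mathcal E+\ell(r)\min(r,|q|)^2$.

If $r\ge n/\beta$, the claim follows because $\ell$ is non-increasing. If $r<n/\beta$, then $(\beta-1)r\le\sqrt{2\mathcal E}/\gamma$ by (4.2). By the definition of $\beta$, this means $\ell_0r^2\le\delta\mathcal E/2$, and the claim follows again. ∎

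### 4.2 Construction of the control

Fix a continuous curve $(\mu_t)$ in $\mathcal P_1$ and freeze the force

$$
F_t(x)=b(x)+\int\tilde b(x,x')\,\mu_t^x(\mathrm dx').
$$

The noise is additive, so the Langevin equation with force $F_t$ can be solved for every continuous driving path $\omega$. Let $\Psi_{s,t}(\zeta,\omega)$ be the solution at time $t$ started from $\zeta$ at time $s$. It is continuous in $\omega$. We put $P_{s,t}f(\zeta)=\mathbb E f(\Psi_{s,t}(\zeta,B))$ and $\omega^v=\omega+\int_s^\cdot v_u\,\mathrm du$.

The difference $(Z_t,W_t)=\Psi_{s,t}(\zeta,\omega^v)-\Psi_{s,t}(\zeta',\omega)$ solves

$$
\dot Z=W,\qquad\dot W=-\gamma W+F_t(X)-F_t(X')+\sqrt{2\gamma}\,v,
$$

where $X,X'$ are the two positions. Let $Q_t$, $\mathcal E_t$ and $n_t$ be the corresponding values of $q$, $\mathcal E$ and $n$. If we write $\dot W=-\gamma W-KZ+U$, differentiation gives $\frac\gamma2\frac{\mathrm d}{\mathrm dt}n^2=-\mathcal E+Q\cdot U$. By (4.1) and (4.2), the interaction contributes at most $\tilde L|Z||Q|\le\delta\mathcal E/4$ to $Q\cdot U$. Lemma 12 and the bound $\delta\mathcal E/4\ge\gamma c_0n^2$ now yield

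$$
\frac\gamma2\frac{\mathrm d}{\mathrm dt}n_t^2\le-\gamma c_0n_t^2+\ell(n_t/\beta)|Q_t|^2+\sqrt{2\gamma}\,Q_t\cdot v_t\qquad\text{for a.e. }t. \tag{4.3}
$$

**Lemma 13.** The following holds for every $\omega$.

(a) For every $v\in L^2[s,t]$, we have $n_t\le\max(\beta R,e^{-c_0(t-s)}n_s)+\sigma\|v\|_{L^2[s,t]}$.

(b) For the feedback $v_t=-\sqrt{2/\gamma}\;\ell(n_t/\beta)\,Q_t$,

$$
n_t\le e^{-c_0(t-s)}n_s\qquad\text{and}\qquad\int_s^\infty|v_t|^2\,\mathrm dt\le\min(\ell_0n_s^2,\,8\Lambda).
$$

*Proof.* (a) While $n_t>\beta R$, (4.2) and (4.3) give $\dot n\le-c_0n+2\gamma^{-1/2}|v|$. Integrate from the last time at which $n\le\beta R$, or from $s$ if there is no such time. The Cauchy–Schwarz inequality and $\sigma^2=2/(\gamma c_0)$ give the claim.

(b) The feedback is a Lipschitz function of $(Z,W)$, so the controlled equation has a unique solution, which is adapted. By (4.3),

$$
\frac\gamma2\frac{\mathrm d}{\mathrm dt}n^2\le-\gamma c_0n^2-\ell(n/\beta)|Q|^2 .
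$$

This proves the decay. It also gives $|v|^2=\frac2\gamma\ell(n/\beta)^2|Q|^2\le-\ell(n/\beta)\frac{\mathrm d}{\mathrm dt}n^2$. Hence $\int_s^\infty|v|^2\le2\int_0^{n_s}r\,\ell(r/\beta)\,\mathrm dr$, which is at most $\min(\ell_0n_s^2,8\Lambda)$. ∎

### 4.3 Removing the control

Let $\theta(a)=2\Phi(a/2)-1$. Note that $\theta(a)\le a/2$ and $\theta(\sqrt{8\Lambda})=1-2p$.

**Lemma 14.** Let $f$ be continuous with $|f(\zeta)-f(\zeta')|\le A_0+A_1\|\zeta-\zeta'\|$ for all $\zeta,\zeta'$. Fix $\zeta$ and $s\le t$, and set $G(\omega)=f(\Psi_{s,t}(\zeta,\omega))$.

(a) If $v$ is progressively measurable and $\int_s^t|v|^2\le a^2$ almost surely, then

$$
|\mathbb EG(B^v)-\mathbb EG(B)|\le A_0\theta(a)+A_1Da .
$$

(b) If $A_0=0$, then $\mathbb E\exp(G(B)-\mathbb EG(B))\le\exp(A_1^2D^2/2)$.

*Proof.* Lemma 13(a) with $\zeta'=\zeta$ gives $|G(\omega^v)-G(\omega)|\le A_0+A_1\beta R+A_1\sigma\|v\|_{L^2}$ for all $\omega$ and all $v\in L^2$. Define

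$$
G_1(\omega)=\inf_{v\in L^2}\big\{G(\omega^v)+A_1\sigma\|v\|_{L^2}\big\},\qquad G_2=G-G_1 .
$$

The function $G_1$ is upper semicontinuous, hence Borel, and

$$
|G_1(\omega^v)-G_1(\omega)|\le A_1\sigma\|v\|_{L^2},\qquad0\le G_2\le A_0+A_1\beta R. \tag{4.4}
$$

(a) By (4.4), $G_1$ contributes at most $A_1\sigma a$. Let $\mathcal Z_t=\exp(-\int_s^tv\cdot\mathrm dB-\frac12\int_s^t|v|^2)$. By Girsanov's theorem,

$$
|\mathbb EG_2(B^v)-\mathbb EG_2(B)|=\big|\mathbb E[(1-\mathcal Z_t)G_2(B^v)]\big|\le(A_0+A_1\beta R)\,\mathbb E(1-\mathcal Z_t)^+ .
$$

Extend $v$ to $(t,t+1]$ by a constant vector, known at time $t$, so that its total energy is exactly $a^2$. Then $\int_s^{t+1}v\cdot\mathrm dB$ has the Laplace transform of $\mathcal N(0,a^2)$. Jensen's inequality and a Gaussian computation give $\mathbb E(1-\mathcal Z_t)^+\le\mathbb E(1-\mathcal Z_{t+1})^+=\theta(a)$. The claim follows from $\theta(a)\le a/2$.

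(b) Gaussian concentration on Wiener space [4] applies to $G_1$, and Hoeffding's lemma applies to $G_2$. They give $\log\mathbb Ee^{\lambda(G_i-\mathbb EG_i)}\le\lambda^2a_i^2/2$ for all $\lambda$, with $a_1=A_1\sigma$ and $a_2=A_1\beta R/2$. By Hölder's inequality, the same bound holds for $G$ with $a_1+a_2=A_1D$. ∎

## 5 Propagation of chaos uniformly in time

Let $\mathcal W^N$ be the $L^1$ Wasserstein distance on $(\mathbb R^{2d})^N$ for $d_N(\mathbf z,\mathbf z')=N^{-1}\sum_i\|z^i-z'^i\|$.

**Theorem 15 (Propagation of chaos).** Let Assumptions 1 and 3 and condition (3.1) hold. Let $\bar\mu_0\in\mathcal P_1$, and let $\mu_0$ have finite variance $v_0=\frac12\iint\|\zeta-\zeta'\|^2\mu_0(\mathrm d\zeta)\mu_0(\mathrm d\zeta')$. For $N\ge2$, let $\mu_t^N$ be the law of (1.2) started from $\mu_0^{\otimes N}$. Then, for all $t\ge0$,

$$
\mathcal W^N(\mu_t^N,\bar\mu_t^{\otimes N})\le3Me^{-ct}\,\mathcal W(\mu_0,\bar\mu_0)+720\,M^4\sqrt{\frac{dD^2+v_0}N}.
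$$

*Proof.* See Section 6.4. ∎

The coefficient of $N^{-1/2}$ contains no exponential factor. In [24] it contains the factor $\tilde Le^{2\Lambda_S}$.

## 6 Proofs

### 6.1 Proofs of Theorem 3 and Theorem 9(i)

Let $0\le\Lambda'\le\Lambda$ and $\Theta\ge1$. We say that the frozen dynamics has property $\mathrm S(\Lambda',\Theta)$ if, for all $s,\zeta,\zeta'$, there is a progressively measurable control such that, for every driving path,

$$
n_t\le\Theta e^{-c_0(t-s)}n_s\quad\text{for all }t\ge s,\qquad\int_s^\infty|v|^2\le\min(\ell_0n_s^2,8\Lambda').
$$

By Lemma 13(b), $\mathrm S(\Lambda,1)$ always holds. Other values are needed in Section 6.2. In the next lemma, Lipschitz constants refer to $\|\cdot\|$.

**Lemma 16.** In the setting of Section 4, suppose $\mathrm S(\Lambda',\Theta)$ holds. Put

$$
p=\Phi(-\sqrt{2\Lambda'}),\qquad M=\Theta+D\sqrt{\ell_0},\qquad J=\log\frac{16\Theta M^2}p,\qquad T=\frac{3J^2}{c_0p},
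$$

which agrees with (2.5) if $(\Lambda',\Theta)=(\Lambda,1)$. Then $\mathrm{Lip}(P_{s,t}f)\le M\,\mathrm{Lip}(f)$ for all $t\ge s$, and $\mathrm{Lip}(P_{s,t}f)\le\frac14\mathrm{Lip}(f)$ if $t-s\ge T$.

*Proof.* Let $n=\|\zeta-\zeta'\|$ and $a=\min(\sqrt{\ell_0}\,n,\sqrt{8\Lambda'})$. Let $f$ be Lipschitz and as in Lemma 14. Comparing both $P_{s,t}f(\zeta)$ and $P_{s,t}f(\zeta')$ with $\mathbb Ef(\Psi_{s,t}(\zeta,B^v))$, we get

$$
|P_{s,t}f(\zeta)-P_{s,t}f(\zeta')|\le\mathrm{Lip}(f)\,\Theta e^{-c_0(t-s)}n+A_0\theta(a)+A_1Da. \tag{6.1}
$$

The choice $A_0=0$, $A_1=\mathrm{Lip}(f)$ gives the first claim.

For the second claim, let $A_1=p/(4DM)$, $k(n)=\min(\sqrt{\ell_0}\,n,1)$ and $\varrho(n)=k(n)+A_1n$. Since $\sqrt{\ell_0}/A_1=4M(M-\Theta)/p$,

$$
A_1n\le\varrho(n)\le\frac{4M^2}p\,A_1n. \tag{6.2}
$$

We have $p\le1/2$ and $\sqrt{8\Lambda'}\le\sqrt{\ell_0}\,\beta R\le2M$. Treating the cases $\sqrt{\ell_0}\,n\le1$ and $\sqrt{\ell_0}\,n>1$ separately, we find

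$$
\theta(a)\le(1-p)k(n)\qquad\text{and}\qquad a\le2Mk(n).
$$

Suppose that $f$ has modulus of continuity $\varrho$ and that $t-s\ge J/c_0$. Then (6.1) with $A_0=1$, together with (6.2), gives

$$
|P_{s,t}f(\zeta)-P_{s,t}f(\zeta')|\le\tfrac14A_1n+(1-p)k(n)+\tfrac p2k(n)\le\big(1-\tfrac p2\big)\varrho(n).
$$

An interval of length at least $T$ can be divided into $\lceil2J/p\rceil\le3J/p$ intervals of length at least $J/c_0$. Iterating over them and using (6.2) again, we obtain $\mathrm{Lip}(P_{s,t}f)\le4M^2p^{-1}e^{-J}\,\mathrm{Lip}(f)\le\frac14\mathrm{Lip}(f)$. ∎

*Proof of Theorem 9(i).* Condition (3.1) implies (4.1), because $D\ge\sigma$ and $J\ge1$. Let $l=\sqrt3\,\tilde L/\alpha$. By (4.2), $\tilde b$ is $l$-Lipschitz in each variable with respect to $\|\cdot\|$. By (3.1),

$$
\frac{l^2D^2T}{2\gamma}=\frac{18\tilde L^2D^2J^2}{\delta\kappa p}\le\frac1{16}. \tag{6.3}
$$

Let $F,P$ and $F',P'$ be the frozen forces and kernels for $(\bar\mu_t)$ and $(\bar\nu_t)$. For any coupling $\pi$ of $\bar\mu_0$ and $\bar\nu_0$, put

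$$
w(t)=\int\mathcal W(\delta_\zeta P_{0,t},\delta_{\zeta'}P'_{0,t})\,\pi(\mathrm d\zeta\,\mathrm d\zeta').
$$

This function is locally bounded, and $\mathcal W(\bar\mu_t,\bar\nu_t)\le w(t)$. In particular, $\sup_x|F'_t(x)-F_t(x)|\le l\,w(t)$.

A solution $(X',Y')$ for the force $F'$ is a solution for the force $F$ driven by $B^v$, where $v_u=(F'_u-F_u)(X'_u)/\sqrt{2\gamma}$. Lemma 14(a), Kantorovich duality and (6.3) therefore give, for every $\eta\in\mathcal P_1$ and $0\le t-s\le T$,

$$
\mathcal W(\eta P_{s,t},\eta P'_{s,t})\le Dl\sqrt{\frac{t-s}{2\gamma}}\,\sup_{[s,t]}w\le\frac14\sup_{[s,t]}w .
$$

Combining this with Lemma 16 and the triangle inequality, we get

$$
w(t)\le Mw(0)+\tfrac14\sup_{[0,t]}w\quad(t\le T),\qquad 
w(t)\le\tfrac14w(t-T)+\tfrac14\sup_{[t-T,t]}w\quad(t\ge T).
$$

Let $w_k=\sup_{[kT,(k+1)T]}w$. The first inequality gives $w_0\le\frac43Mw(0)$. The second gives $w_k\le\frac12\max(w_{k-1},w_k)$, and hence $w_k\le\frac12w_{k-1}$. Therefore

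$$
w(t)\le3Me^{-ct}w(0). \tag{6.4}
$$

Choosing an optimal $\pi$ proves the estimate. For large $t$, the flow at time $t$ is a strict contraction of the complete space $(\mathcal P_1,\mathcal W)$. Its unique fixed point is stationary by the semigroup property. ∎

Theorem 3 is the case $\tilde L=0$.

### 6.2 Proofs of Theorem 5 and Theorem 9(ii)

It suffices to prove Theorem 9(ii).

*Step 1: Assumption 1 holds.* The right-hand side of (2.7) is concave and non-negative on $[0,\infty)$, hence non-decreasing. So $k(r)=h(r)/r$ is non-increasing with values in $[-\gamma^2/4,3\gamma^2/4]$, and $b$ is $\frac54\gamma^2$-Lipschitz. With $z=x-x'$ and $\Delta=b(x)-b(x')$, squaring (2.7) gives

$$
z\cdot\Delta+2\gamma^{-2}|\Delta|^2\le k(r)\big(1+2\gamma^{-2}k(r)\big)r^2 .
$$

The coefficient of $r^2$ is bounded, and for $r\ge2r_*$ it is at most $k(2r_*)/2<0$. Replacing $\Delta$ by $\Delta+\kappa z$ changes the left-hand side by $O(\kappa)r^2$. Hence Assumption 1 holds with $K=\kappa\,\mathrm{Id}$ and $\delta=1/2$, where $\kappa$ is small and $\kappa$, $\ell$ and $R>0$ depend only on $h$ and $\gamma$.

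*Step 2: a cheaper control at temperature one.* Let $h_\xi(r)=h(r)+\xi r$. Take $\xi\in(0,r_*)$ so small that $h_\xi'(0)<3\gamma^2/4$ and $h_\xi$ has a positive zero $r_\xi$. Then $r_*<r_{\xi/2}<r_\xi$, and $r_\xi\to r_*$ as $\xi\to0$. Assume (4.1) and $\tilde L\le\xi/2$.

For a control of the form $\sqrt{2\gamma}\,v_t=\frac\gamma2\lambda_tQ_t$, we have

$$
\dot Z=\tfrac\gamma2(Q-Z),\qquad\dot Q=\tfrac\gamma2\big(Z+4\gamma^{-2}(F_t(X)-F_t(X'))-Q\big)+\lambda_tQ .
$$

By (2.7), for both $\xi'=\xi/2$ and $\xi'=\xi$, the pair $(|Z|,|Q|)$ is a subsolution of the planar system

$$
\dot r=\tfrac\gamma2(q-r),\qquad\dot q=\tfrac\gamma2\big(r+4\gamma^{-2}h_{\xi'}(r)-q\big)+\lambda_tq. \tag{6.5}
$$

This system is cooperative: each right-hand side is non-decreasing in the other variable. By the comparison principle [25], a subsolution stays below every solution with larger initial data.

For $\lambda=0$, (6.5) is the equation $\ddot r+\gamma\dot r=h_{\xi'}(r)$. A solution starting on the diagonal $r=q>0$ has initial derivative $(0,2h_{\xi'}(r)/\gamma)$. By comparison, it is monotone in both components and converges to $(r_{\xi'},r_{\xi'})$.

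We use four phases.

1. Take $v=0$ for the time $c_0^{-1}\log^+(n_s/(\beta R))$. By Lemma 13(a), afterwards $n\le\beta R$, so $|Z|,|Q|\le\sqrt2\beta R$.

2. Keep $v=0$. By comparison with (6.5) for $\xi'=\xi/2$, after a fixed time $t_1$ we have $|Z|,|Q|\le r':=(r_{\xi/2}+r_\xi)/2$.

3. Follow a relaxation path backwards in time, as in the classical Arrhenius law. Let $\bar r$ solve $\ddot{\bar r}+\gamma\dot{\bar r}=h_\xi(\bar r)$ with $\bar r(0)=\xi$ and $\dot{\bar r}(0)=0$, and let $\bar q=\bar r-2\dot{\bar r}/\gamma$. At a first zero of $\bar q$ we would have $\dot{\bar q}=\frac2\gamma\big(\frac34\gamma^2\bar r-h_\xi(\bar r)\big)>0$, which is impossible. So $\bar q>0$. Both $\bar r$ and $\bar q$ tend to $r_\xi$, so both exceed $r'$ at some time $t_2$.

   Measure time from the start of this phase. The pair $(r_t,q_t)=(\bar r,\bar q)(t_2-t)$ solves (6.5) with $\xi'=\xi$ and $\lambda_t=4\dot r_t/q_t$. With this control, $|Z_t|\le r_t$ and $|Q_t|\le q_t$ on $[0,t_2]$, and hence $|v_t|^2\le2\gamma\dot r_t^2$. Multiplying the equation for $\bar r$ by $\dot{\bar r}$ and integrating gives
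   $$
   \int_0^{t_2}|v_t|^2\,\mathrm dt\le2\gamma\int_0^{t_2}\dot{\bar r}^2\,\mathrm dt\le2\int_0^{r_\xi}h_\xi(r)\,\mathrm dr .
   $$

4. Now $|Z|,|Q|\le\xi$, so $n\le\alpha\xi$. Switch to the feedback of Lemma 13(b), whose energy is at most $\ell_0\alpha^2\xi^2$.

The total energy is at most

$$
8H_\xi:=2\int_0^{r_\xi}h_\xi(r)\,\mathrm dr+\ell_0\alpha^2\xi^2,
$$

and $H_\xi\to H$ as $\xi\to0$. Fix $\xi$ with $H_\xi<H'$.

We use the four phases if $H_\xi<\Lambda$ and $\ell_0n_s^2>8H_\xi$, and the feedback of Lemma 13(b) otherwise. In the first case, $e^{-c_0(t-s)}n_s$ equals $\min(n_s,\beta R)$ at the end of phase 1, and this is bounded below. Phases 2 and 3 have fixed length, and $n_t$ is bounded during them. Hence $\mathrm S(\min(H_\xi,\Lambda),\Theta)$ holds for some $\Theta=\Theta(h,\gamma,H')$.

*Step 3: scaling.* Dividing a solution at temperature $\varepsilon$ by $\sqrt\varepsilon$ gives a solution at temperature one, with forces $\varepsilon^{-1/2}b(\sqrt\varepsilon\,\cdot)$ and $\varepsilon^{-1/2}\tilde b(\sqrt\varepsilon\,\cdot,\sqrt\varepsilon\,\cdot)$. This leaves $\kappa,\delta,\ell_0,\tilde L$ unchanged, and replaces $R$ and $\Lambda$ by $R/\sqrt\varepsilon$ and $\Lambda/\varepsilon$. Step 2 is valid for every driving path, so the rescaled controls give $\mathrm S(\min(H_\xi,\Lambda)/\varepsilon,\Theta)$.

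In Lemma 16 we then have $D,M=O(\varepsilon^{-1/2})$, $J=O(\varepsilon^{-1})$ and $p^{-1}=O(\varepsilon^{-1/2}e^{H_\xi/\varepsilon})$. Since $H_\xi<H'$, for large $C$ the condition $\tilde L\le C^{-1}e^{-H'/(2\varepsilon)}$ implies (4.1), $\tilde L\le\xi/2$ and (6.3). The proof of (6.4) now applies unchanged and gives (2.8). ∎

### 6.3 Proofs of Theorem 6 and Theorem 11

*Proof of Theorem 6.* Write $b=-V'$. The potential $V$ is even, grows quadratically and has its minima at $\pm r_*/2$. Moreover $V(0)-\min V=H$. Let $(X_t,Y_t)$ be the stationary solution, whose law is proportional to $e^{-(V(x)+y^2/2)/\varepsilon}$. Since $V'$ is Lipschitz, the density of $X_0$ at $0$ is at most $C_1\varepsilon^{-1/2}e^{-H/\varepsilon}$.

For smooth increasing approximations $f$ of the sign function, we have $\mathbb E|f(X_t)-f(X_0)|\le t\,\mathbb Ef'(X_0)\,\mathbb E|Y_0|$. Passing to the limit gives

$$
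\mathbb P(X_0X_t<0)\le C_1te^{-H/\varepsilon}.
$$

Let $\mu_0$ and $\nu_0$ be the stationary law conditioned on $x>0$ and on $x<0$. Reflecting $x$ shows that $\mathcal W_1(\mu_0,\nu_0)\le2\mathbb E|X_0|$. Testing with the function $x$ gives

$$
\mathcal W_1(\mu_t,\nu_t)\ge2\mathbb E[\mathrm{sgn}(X_0)X_t]\ge2\mathbb E|X_0|-4\big(\mathbb EX_0^2\big)^{1/2}\,\mathbb P(X_0X_t<0)^{1/2}.
$$

As $\varepsilon\to0$, $|X_0|\to r_*/2$ in $L^2$. So $\mathbb EX_0^2\le4(\mathbb E|X_0|)^2$ for small $\varepsilon$. For $t=e^{H/\varepsilon}/(64C_1)$ we obtain $\mathcal W_1(\mu_t,\nu_t)\ge\mathbb E|X_0|$. Thus $M'e^{-c't}\ge1/2$, which is the claimed bound.

For the last statement, the function $\psi(r)=r+4\gamma^{-2}h(r)$ is concave and non-decreasing, and $x+4\gamma^{-2}b(x)=\frac12\mathrm{sgn}(x)\psi(2|x|)$. So (2.7) follows from the concavity of $\psi$ if $xx'\le0$, and from its subadditivity if $xx'>0$. ∎

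For Theorem 11 we place an exponentially long chain of wells in a set of diameter $\sqrt j$. The centres are the pulse-position signals of communication theory, and the length of the chain is chosen by the familiar balance between small and anomalous errors [26, Chapter 8].

*Proof of Theorem 11. Step 1: the forces.* Let $n=\lceil e^{j/24}/j\rceil$ and $d=n+j$, and let $(e_i)$ be the standard basis of $\mathbb R^d$. For $1\le i\le n$, put

$$
s_i=\frac{e_{i+1}+\dots+e_{i+j}}{\sqrt2},\qquad u_i=\frac{2i-n-1}n .
$$

Then $|s_i-s_k|^2=\min(|i-k|,j)$. Let $\varphi_i$ be the density of $\mathcal N(s_i,\mathrm{Id})$, and define

$$
\pi=\frac1n\sum_i\varphi_i,\qquad\mathsf p_i=\frac{\varphi_i}{n\pi},\qquad\bar s=\sum_i\mathsf p_is_i,\qquad b(x)=\nabla\log\pi(x)=-x+\bar s(x).
$$

We have $\nabla\mathsf p_i=\mathsf p_i(s_i-\bar s)$, so $|\nabla\mathsf p_i|\le\sqrt j\,\mathsf p_i$. The Jacobian of $\bar s$ is the covariance matrix of a law on a set of diameter $\sqrt j$. Hence $|\bar s(x)-\bar s(x')|\le\min(jr/4,\sqrt j)$.

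Example 2(a) therefore applies with $k(r)=\min(j/4,\sqrt j/r)-1$, $\kappa=1/j$ and $R=\sqrt j/(1-\kappa)$. For large $\gamma$ it gives $\Lambda\le\beta^2j/(8(1-\kappa))\le j/8+1$.

The interaction is $\tilde b(x,x')=4\tau(x)\phi(x')$, where

$$
\phi=\sum_iu_i\mathsf p_i,\qquad\tau=\frac12\sum_{|i-k|<j}\mathsf p_i\mathsf p_k(u_i-u_k)(s_i-s_k).
$$

We have $|\phi|\le1$, $\mathrm{Lip}(\phi)\le\sqrt j$, $|\tau|\le j^{3/2}/n$ and $\mathrm{Lip}(\tau)\le2j^2/n$. So Assumption 3 holds with constant $8j^2/n\le8j^3e^{-j/24}$.

*Step 2: estimates in $L^2(\pi)$.* The gradient $\nabla\phi$ is given by the same sum as $\tau$, taken over all pairs $i,k$. Thus $|\nabla\phi-\tau|\le\sqrt j\,\Sigma$, where $\Sigma=\sum_{|i-k|\ge j}\mathsf p_i\mathsf p_k\le1$. For $|i-k|\ge j$ we have $\mathsf p_i\mathsf p_k\pi\le\sqrt{\varphi_i\varphi_k}/(2n)$ and $\int\sqrt{\varphi_i\varphi_k}=e^{-j/8}$. So $\int\Sigma\,\mathrm d\pi\le ne^{-j/8}/2$, and as $j\to\infty$,

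$$
n^2\|\nabla\phi-\tau\|^2_{L^2(\pi)}\le\tfrac12jn^3e^{-j/8}\to0. \tag{6.6}
$$

Next, $\int\phi\,\mathrm d\pi=n^{-1}\sum_iu_i=0$, and

$$
\int\phi^2\,\mathrm d\pi=\frac1n\sum_iu_i^2-\frac12\sum_{i,k}(u_i-u_k)^2\int\mathsf p_i\mathsf p_k\,\mathrm d\pi\to\frac13, \tag{6.7}
$$

because the subtracted term is at most $2j^2/n^2+2\int\Sigma\,\mathrm d\pi$.

Finally, the $\chi^2$ divergence between neighbouring Gaussians is $e-1$. The Cauchy–Schwarz and Gaussian Poincaré inequalities give $\big(\int f(\varphi_{i+1}-\varphi_i)\big)^2\le(e-1)\int|\nabla f|^2\varphi_i$. Decomposing the variance over the mixture, we obtain

$$
\mathrm{Var}_\pi(f)\le\Big(1+\frac{e-1}4n^2\Big)\int|\nabla f|^2\,\mathrm d\pi\le n^2\int|\nabla f|^2\,\mathrm d\pi. \tag{6.8}
$$

*Step 3: the overdamped response.* Let $\pi_\lambda$ be the unique invariant law of the generator $\mathcal L_\lambda=\Delta+(b+\lambda\tau)\cdot\nabla$. Since the drift is Lipschitz, $C_c^\infty$ is a core for $\mathcal L_\lambda$ [11, Theorem 8.2.5]. So a finite signed measure that annihilates $\mathcal L_\lambda C_c^\infty$ is invariant. Its positive and negative parts are then invariant too, and it is a multiple of $\pi_\lambda$.

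For $f\in L^2(\pi)$, let $\mathcal Af\in H^1(\pi)$ be the mean-zero function whose gradient is the orthogonal projection of $f\tau$ onto the gradients in $L^2(\pi)$. By (6.8), $\mathcal A$ is a bounded operator on $L^2(\pi)$. For small $\lambda$, the function $f_\lambda=\sum_{k\ge0}\lambda^k\mathcal A^k1$ has mean one and satisfies

$$
\int\nabla f_\lambda\cdot\nabla f\,\mathrm d\pi=\lambda\int f_\lambda\,\tau\cdot\nabla f\,\mathrm d\pi\qquad\text{for all }f\in C_c^\infty .
$$

Thus $\pi_\lambda=f_\lambda\pi$, and $\pi_\lambda(\phi)=\lambda\int\phi\,\mathcal A1\,\mathrm d\pi+O(\lambda^2)$. By (6.8) and (6.6),

$$
\|\mathcal A1-\phi\|_{L^2(\pi)}\le n\|\tau-\nabla\phi\|_{L^2(\pi)}\to0 .
$$

With (6.7), this gives $\int\phi\,\mathcal A1\,\mathrm d\pi>1/4$ for large $j$. Fix such a $j$, and choose $\lambda_0\in(0,4)$ with $4\pi_{\lambda_0}(\phi)>\lambda_0$.

*Step 4: the second-order dynamics.* For $\lambda\in[0,4]$, the force $b+\lambda\tau$ equals $-x$ plus a bounded Lipschitz function. By Example 2(b) and Theorem 9(i), the classical Langevin dynamics with this force has a unique invariant law $\pi^\gamma_\lambda\in\mathcal P_1$. For $\gamma\ge2$, its generator maps the function (2.3) with $K=\mathrm{Id}$ to

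$$
\frac2\gamma\Big(2d-|x|^2-|y|^2+(x+2y/\gamma)\cdot(\bar s+\lambda\tau)(x)\Big)\le\frac{C-|x|^2-|y|^2}\gamma .
$$

So the second moments of $\pi_\lambda^\gamma$ are bounded uniformly in $\gamma\ge2$ and $\lambda\in[0,4]$. By tightness and uniqueness, $\lambda\mapsto\pi^\gamma_\lambda$ is weakly continuous.

For $f\in C_c^\infty$, Itô's formula for $f(X+Y/\gamma)$ gives

$$
\int\big[(b+\lambda\tau)(x)\cdot\nabla f(x+y/\gamma)+\Delta f(x+y/\gamma)\big]\,\mathrm d\pi_\lambda^\gamma=0 .
$$

Hence every limit point of the position marginals as $\gamma\to\infty$ annihilates $\mathcal L_\lambda C_c^\infty$, and so equals $\pi_\lambda$.

For large $\gamma$, the continuous function $\lambda\mapsto4\pi^\gamma_\lambda(\phi)-\lambda$ is therefore positive at $\lambda_0$. It is non-positive at $4$, so it has a zero $\lambda_1\in(\lambda_0,4]$. It also vanishes at $0$, because $\pi_0^\gamma=\pi\otimes\mathcal N(0,\mathrm{Id})$. Thus $\pi_0^\gamma$ and $\pi^\gamma_{\lambda_1}$ are both stationary for (1.1), and they give different means to $\phi$. ∎

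### 6.4 Proof of Theorem 15

By Theorem 9(i) and the triangle inequality, we may assume $\bar\mu_0=\mu_0$. We may also assume $\tilde L>0$. We compare both systems with independent particles, using relative entropy in the spirit of [16, 19].

*Step 1: the reference system.* For $\mathbf z\in(\mathbb R^{2d})^N$, let $m_t$ be the law of the solution of (1.1) started from $N^{-1}\sum_i\delta_{z^i}$, and let $P_{s,t}$ be its frozen kernels. Put $m_t^i=\delta_{z^i}P_{0,t}$ and $\mathcal Q_t(\mathbf z)=\bigotimes_im_t^i$. Then $m_t=N^{-1}\sum_im_t^i$. Applying (6.4) to the coupling $N^{-1}\sum_i\delta_{(z^i,z'^i)}$ gives

$$
\mathcal W^N(\mathcal Q_t(\mathbf z),\mathcal Q_t(\mathbf z'))\le3Me^{-ct}d_N(\mathbf z,\mathbf z'). \tag{6.9}
$$

Let $f$ be $A/N$-Lipschitz in each variable. Applying Lemma 14(b) to one variable at a time, we get

$$
\int e^{f-\int f\,\mathrm d\mathcal Q_t}\,\mathrm d\mathcal Q_t\le e^{A^2D^2/(2N)}. \tag{6.10}
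$$

As in [3], the entropy inequality $\int f\,\mathrm d\eta\le\mathrm{Ent}(\eta|\mathcal Q_t)+\log\int e^f\,\mathrm d\mathcal Q_t$ then gives, for every probability measure $\eta$,

$$
\mathcal W^N(\eta,\mathcal Q_t)\le D\sqrt{2\,\mathrm{Ent}(\eta|\mathcal Q_t)/N}. \tag{6.11}
$$

*Step 2: fluctuations of the force.* Let

$$
e^i_t=\frac1N\sum_k\tilde b(x^i,x^k)-\int\tilde b(x^i,x')\,m^x_t(\mathrm dx').
$$

Then $|e_t^i|\le U_1+U_2$, where

$$
U_1=\frac1N\Big|\sum_{k\ne i}\Big(\tilde b(x^i,x^k)-\int\tilde b(x^i,x')\,m_t^k(\mathrm d\zeta')\Big)\Big|,\qquad U_2=\frac{\tilde L}N\int|x^i-x'|\,m_t^i(\mathrm d\zeta').
$$

Set $\varsigma^2=l^2D^2/N$. We work under $\mathcal Q_t$, conditionally on $\zeta^i$ in the case of $U_1$. Both variables are $l/N$-Lipschitz in each of the remaining arguments. Lemma 14(b) bounds the variance of every $1$-Lipschitz function under $m_t^k$ by $D^2$. Applying this to each of the $d$ coordinates shows that $U_1$ and $U_2$ have second moment at most $d\varsigma^2$.

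Let $U$ be either of the two variables, and let $S$ be $U$ minus its mean. Then $U^2\le2d\varsigma^2+2S^2$. By (6.10), $\mathbb Ee^{\lambda S}\le e^{\lambda^2\varsigma^2/2}$ for all $\lambda$. Integrating over $\lambda\sim\mathcal N(0,1/(2\varsigma^2))$ gives $\mathbb Ee^{S^2/(4\varsigma^2)}\le\sqrt2$. The entropy inequality now yields $\int U^2\,\mathrm d\eta\le8\varsigma^2(\mathrm{Ent}(\eta|\mathcal Q_t)+d)$. Hence

$$
\sum_i\int|e_t^i|^2\,\mathrm d\eta\le32\,l^2D^2\big(\mathrm{Ent}(\eta|\mathcal Q_t)+d\big). \tag{6.12}
$$

*Step 3: comparison over a finite time.* Let $\eta_t$ be the law of the system (1.2) started at $\mathbf z$, with an additional adapted square-integrable force $-\bar e^i_t$ acting on particle $i$. This is the reference system driven by $B^v$, where $v^i=(e^i-\bar e^i)/\sqrt{2\gamma}$. The entropy of the law of $B^v$ relative to Wiener measure is at most $\frac12\mathbb E\int|v|^2$ [20, Proposition 1]. Therefore

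$$
\mathrm{Ent}(\eta_t|\mathcal Q_t(\mathbf z))\le\mathsf H(t):=\frac1{4\gamma}\int_0^t\sum_i\mathbb E|e_u^i-\bar e_u^i|^2\,\mathrm du<\infty .
$$

By (6.12) and (6.3), $\mathsf H'\le\frac2T(\mathsf H+d)+\frac1{2\gamma}\sum_i\mathbb E|\bar e^i|^2$. Grönwall's inequality and (6.11) give

$$
\mathcal W^N(\eta_t,\mathcal Q_t(\mathbf z))^2\le\frac{2D^2}N\,e^{2t/T}\Big(d+\frac1{2\gamma}\int_0^t\sum_i\mathbb E|\bar e_u^i|^2\,\mathrm du\Big). \tag{6.13}
$$

*Step 4: iteration.* We apply (6.13) twice, conditionally on the configuration at a time $s$. For the particle system, $\bar e^i=0$. For $N$ independent solutions of (1.1),

$$
\bar e^i_t=\frac1N\sum_k\tilde b(\bar X_t^i,\bar X_t^k)-\int\tilde b(\bar X_t^i,x')\,\bar\mu_t^x(\mathrm dx').
$$

Taking unconditional expectations, independence gives

$$
\sum_i\mathbb E|\bar e_t^i|^2\le2\tilde L^2\,\mathbb E|\bar X_t-\mathbb E\bar X_t|^2\le2l^2(dD^2+M^2v_0).
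$$

For the last inequality we condition on the initial value, bound the conditional variance by Lemma 14(b), and bound the variance of the conditional mean by Lemma 16.

Let $T'=T\log_2(6M)$, so that $3Me^{-cT'}=1/2$. For $t\le T'$ we have $e^{2t/T}(1+t/(8T))\le(6M)^4$. By (6.3) and (6.13), in both applications the expected distance to the reference law is at most

$$
\epsilon_N=36\sqrt2\,M^3\sqrt{(dD^2+v_0)/N}.
$$

Put $\Delta(t)=\mathcal W^N(\mu_t^N,\bar\mu_t^{\otimes N})$. Coupling the two configurations optimally at time $s$ and using (6.9), we obtain

$$
\Delta(s+t)\le3Me^{-ct}\Delta(s)+2\epsilon_N\qquad\text{for }0\le t\le T'.
$$

Since $\Delta(0)=0$, induction gives $\Delta(kT')\le4\epsilon_N$ for all $k$. Hence $\Delta(t)\le14M\epsilon_N$ for all $t$, which proves the theorem. ∎
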